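# When can discrete unmeasured confounding be controlled? A complete graphical criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden confounder with finitely many states can sometimes be adjusted for. Existing guarantees either restrict the causal mechanisms or require special patterns of proxies. We determine what discreteness achieves by itself. For any acyclic graph of continuous variables with nonparametric mechanisms, any set of variables affected by a $K$-state confounder, and any intervention, we give a graphical criterion that can be checked in polynomial time. If it holds, the causal effect is identified on an open dense set of models, with an error bound linear in the error of the observed density. If it fails, the effect is identified on no open set of models. The criterion is the same for all $K\ge2$. In particular, the entire causal model is generically identified when the confounder affects at least $2\Delta+3$ variables, each with at most $\Delta$ observed parents. This threshold is sharp.

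## 1 Introduction

An observed association mixes the effect of a treatment with the influence of common causes. When hidden common causes are arbitrary, the do-calculus decides exactly which effects can be recovered [11, 19, 21]. Many hidden causes, such as batches, sites and disease subtypes, take only a few values. This extra information is known to help, but to our knowledge it has had no corresponding complete theory.

Burauel, Eberhardt and Besserve [4] identify the effect in a discretely confounded cause-effect pair, assuming piecewise affine mechanisms and Gaussian mixture noise. They leave open what happens outside this model class and in larger graphs. Other work avoids such functional assumptions but gives sufficient conditions for particular designs: two suitably placed proxies [17, 18], three conditionally independent measurements [1, 20], or a large sparse network [7].

This paper gives a necessary and sufficient condition for every graph and every interventional distribution, with no parametric assumption. What matters is whether the parent sets of the confounded variables are *nested*. Three confounded variables with non-nested families can reveal the confounder even if each is a direct cause or effect of the other two. Two nested chains reveal it only up to a change of basis, and we determine which effects survive that ambiguity.

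**Notations.** $\mathcal G$ is a directed acyclic graph on the observed nodes $V$. Node $v$ carries a variable $Z_v$ with value $z_v\in[0,1]$. Its observed parents are $\mathrm{pa}(v)$ and its *family* is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We write $\mathrm{fa}(U)=\bigcup_{v\in U}\mathrm{fa}(v)$. The norm $\|\cdot\|$ is the supremum norm, $\mathbf e_h$ are the unit vectors of $\mathbb R^K$, and $\mathbf 1$ is the all-ones vector.

## 2 Background

**Causal graphs with a hidden confounder.** A hidden root $H\in\{1,\dots,K\}$, with probabilities $\pi_h$, is a parent of every node in a nonempty set $C\subseteq V$. The observed density is

$$
p(z)=Q[C](z)\prod_{v\notin C}p_v(z_v\mid z_{\mathrm{pa}(v)}),
$$

where, for $U\subseteq C$,

$$
Q[U]=\sum_{h=1}^K q^U_h,\qquad q^U_h(z)=\pi_h\prod_{v\in U}p_{vh}(z_v\mid z_{\mathrm{pa}(v)}).
$$

Let $X$ and $Y\neq\emptyset$ be disjoint sets of nodes, the treatments and the outcomes. Let $D$ consist of $Y$ and its ancestors in the graph with $X$ deleted. The *causal effect* is the function

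$$
p(z_Y\mid \mathrm{do}(z_X))=\int Q[D\cap C]\prod_{v\in D\setminus C}p_v\;dz_{D\setminus Y}. \tag{2.1}
$$

**Identification for an unrestricted confounder.** Call $U\subseteq C$ *ancestral* if $\mathrm{pa}(v)\cap C\subseteq U$ for every $v\in U$. The kernels $p_v$ with $v\notin C$ are observed conditional densities, so $Q[C]$ is observable. Integrating out nodes in reverse topological order gives $Q[U]$ for every ancestral $U$ [24]. Hence the effect is identified if $D\cap C$ is ancestral. With no bound on the number of states of $H$, this condition is also necessary [11, 21].

**Identifiability of finite mixtures.** A mixture of products of three independent blocks of variables is identified under linear independence conditions [1, 16]. With two blocks it is a matrix factorization, determined only up to a change of basis [9]. Our proofs extend these two ideas to overlapping blocks and do not invoke the cited theorems.

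## 3 Theoretical framework for nonparametric deconfounding

### 3.1 General setting

**Assumption 3.1.** The graph $\mathcal G$, the set $C$ and the number $K\ge2$ are given. All $\pi_h$ are positive, and all kernels are continuous, strictly positive conditional densities.

Let $\Theta$ be the space of all such models, with the supremum norm on the probabilities and kernels. Models with fewer states are included by duplicating a state. The effect is *identified at* $\theta$ if every $\theta'\in\Theta$ with the same observed density has the same effect.

**Layers.** For $u,v\in C$, say that $v$ *dominates* $u$, written $u\prec v$, if

$$\mathrm{fa}(u)\subseteq\mathrm{pa}(v).$$

By acyclicity this is equivalent to $\mathrm{fa}(u)\subsetneq\mathrm{fa}(v)$, so $\prec$ is a partial order. The words *chain*, *maximal* and *incomparable* refer to this order.

A node $v\in C\setminus W$ is *next* for an ancestral set $W$ if $W\cup\{v\}$ is ancestral. Call $W$ a *cut* if each next node dominates all of $W$. Both $\emptyset$ and $C$ are cuts.

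**Lemma 3.2.** *The cuts form an increasing sequence $\emptyset=W_0\subsetneq\dots\subsetneq W_m=C$. Each difference $W_j\setminus W_{j-1}$ either contains three pairwise incomparable nodes or has a unique partition into at most two chains. These objects are computable in polynomial time.*

We call the differences *layers*. A layer is *wide* in the first case and *narrow* in the second. The *sources* of a layer are the next nodes for the cut below it. A narrow layer is *parallel* if each of its chains begins with a source, and *serial* otherwise.

**Definition 3.3 (layer criterion).** The criterion holds for $(X,Y)$ if $D\cap C=\emptyset$. Otherwise, let $L$ be the last layer that meets $D$, and let $W$ be the union of the earlier layers. The criterion holds if and only if one of the following is true:

- **(i)** $L$ or a later layer is wide.
- **(ii)** $L$ is narrow, $D$ contains $W$ and a source of $L$, and $D$ meets each chain of $L$ in a possibly empty initial segment.

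### 3.2 Identifiability

**Theorem 3.4.** *Under Assumption 3.1, there is an open dense set $\Theta^\circ\subset\Theta$ such that the following holds for all $X$ and $Y$.*

*(a) If the layer criterion holds, the effect is identified at every $\theta\in\Theta^\circ$.*

*(b) If it fails, every nonempty open subset of $\Theta$ contains two models with the same observed density and different effects. If, in addition, $L$ and all later layers are parallel, the effect is unidentified at every point of an open dense set.*

The set $\Theta^\circ$ is defined by explicit linear independence conditions in Appendix A.2. Only the true model needs to satisfy them. Competing models range over all of $\Theta$.

*Sketch of the proof (the complete version is in Appendix A).*

**(1)** A wide layer yields an ancestral set with three maximal families. Separating one sink from the rest gives a matrix factorization, so a competing model is a linear recombination of the true components. A recombination of two or more components creates an interaction that the graph forbids. The components are therefore identified, and linear independence extends this to the end of the layer.

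**(2)** In a narrow layer, the observed law is a scalar product $\mathbf F^\top\mathbf G$ of two vectors, one for each chain. The remaining ambiguity has the form $(\mathbf F,\mathbf G)\mapsto(M\mathbf F,M^{-\top}\mathbf G)$. Under (ii), the effect is invariant under it.

**(3)** If the criterion fails, some such change of basis alters the effect. All later layers are narrow and can absorb the change, leaving the full observed density intact. ∎

**Corollary 3.5.** *If the last layer is wide, then $\pi$ and all kernels are identified on $\Theta^\circ$, up to relabelling the states of $H$. If it is narrow, this holds on no nonempty open set.*

**Corollary 3.6.** *Suppose each node of $C$ has at most $\Delta$ observed parents and $|C|\ge2\Delta+3$. Then the whole model, up to relabelling, and every effect are identified on $\Theta^\circ$, for every $K$. For each $\Delta\ge1$, both conclusions can fail when $|C|=2\Delta+2$.*

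**Estimation of causal effects.** The positive part of the theorem is quantitative. Let $\Theta_\Lambda$ be the set of models whose probabilities and kernel values lie in $[1/\Lambda,\Lambda]$.

**Proposition 3.7.** *Suppose the layer criterion holds and $\theta\in\Theta^\circ$. For each $\Lambda$ there is $c<\infty$ such that every $\theta'\in\Theta_\Lambda$ satisfies*

$$
\big\|p_{\theta'}(z_Y\mid\mathrm{do}(z_X))-p_\theta(z_Y\mid\mathrm{do}(z_X))\big\|\le c\,\|p_{\theta'}-p_\theta\|.
$$

Suppose $\theta\in\Theta^\circ\cap\Theta_\Lambda$, and let $\hat p$ be any density estimate from $n$ observations. Choose a model in $\Theta_\Lambda$ whose distance to $\hat p$ is within $1/n$ of the infimum. Its effect has error at most $c(2\|\hat p-p_\theta\|+1/n)$. Thus every uniform rate for density estimation transfers to the causal effect. When the criterion fails, Theorem 3.4(b) rules out an estimator that is consistent throughout any open set of models.

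## 4 Application

The table applies the criterion to the effect of $X$ on $Y$. The confounder affects every node unless stated otherwise.

| Observed graph | Layers | Criterion |
|---|---|---|
| $X\to Y$ | $\{X\},\{Y\}$ | fails |
| $Z\to X\to Y$, with $Z$ unconfounded | $\{X,Y\}$ | fails |
| $X\to M\to Y$, with $M$ unconfounded | $\{X,Y\}$ | holds by (ii) |
| $X\to M\to Y$ | $\{X\},\{M,Y\}$ | fails |
| $Z\to X\to Y\leftarrow R$ | $\{Z,X,R,Y\}$ | holds by (ii) |
| $Z\to X\to M\to Y$ | $\{Z\},\{X,M,Y\}$ | holds by (i) |
| $X\to M_1\to Y$ and $X\to M_2\to Y$ | $\{X\},\{M_1,M_2,Y\}$ | holds by (i) |
| $X_i\to Y$ for $i=1,\dots,r$ | $\{X_1,\dots,X_r\},\{Y\}$ | fails |
| $X\to M\to Y$ and $X\to Y$, with unconfounded parents $Z_1\to X$ and $Z_2\to M$ | $\{X,M,Y\}$ | holds by (i) |

The first row is the cause-effect graph of [4], where some further restriction is therefore needed. The third and fifth rows recover front-door and proximal identification.

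The eighth row is the multi-cause design of [25]. The negative answer agrees with [6], and it persists for a binary confounder and any number of causes.

In the last row, the confounded variables are pairwise adjacent, so no two are conditionally independent measurements of $H$. The whole model is nevertheless generically identified.

## 5 Discussion

One line of work handles discrete confounding by restricting distributions or mechanisms. The result of [4] builds on the identifiability theory of [15]. Gaussian mixtures are also used in [12], and shift restrictions in [14]. Such assumptions can give identification where our criterion fails, so those results complement ours.

A second line uses graph structure. Kruskal's theorem [16] underlies the nonparametric result of [1], which Saha, Bates and Shah [20] apply to three conditionally independent proxies or treatments. Mixtures of Markov chains are identified in [10, 13]. The cancellation in Lemma A.3 is a higher-order relative of the cross-ratio argument of Hu and Shum [10].

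Three papers are closest in aim. Allman, Rhodes, Stanghellini and Valtorta [2] classify binary networks with one hidden variable and at most four observed nodes. Stanghellini and Vantaggi [23] characterize local identification in discrete undirected models with one binary hidden variable. Gordon, Mazaheri, Rabani and Schulman [7] learn mixtures of discrete Bayesian networks when the number of nodes is large relative to $K$ and the degree. Theorem 3.4 treats continuous variables and gives a global, necessary and sufficient condition for all graphs and all $K$. It also decides individual effects in models that are not themselves identified.

Proximal methods [8, 17, 18, 22] give sufficient conditions of that last kind. The invariance behind condition (ii) extends their matrix argument. Theorem 3.4(b) shows that, in our setting, no further method can identify additional effects on an open set of models.

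**Limitations.** The graph and $K$ are given, and there is a single hidden root. Densities are positive and continuous on a cube. Connectedness of the cube is used to align the labels of $H$, so the theorem does not transfer unchanged to discrete observed variables. When serial layers are involved, the negative result provides a dense set of counterexamples. It does not exclude identification under conditions that arbitrarily small perturbations can destroy, such as completeness of integral operators (compare [5]). The constant in Proposition 3.7 depends on the model, and we do not claim that the resulting estimation rate is optimal.

## 6 Conclusion

The inclusion order on families decides whether a causal effect can be recovered on an open set of models under a discrete hidden confounder. A wide layer identifies every mechanism up to that layer. Beyond the last wide layer, only the effects in condition (ii) survive. Unknown graphs and several confounders with overlapping children remain open.

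# Appendices

## A Proof of main text results

### A.1 Layers: proof of Lemma 3.2

Let $W$ be a cut and $U$ an ancestral set not contained in $W$. The first node of $U\setminus W$ in a topological order is next for $W$. All of $W$ are therefore its parents, so $W\subset U$. Thus every ancestral set is comparable by inclusion with every cut. In particular, the cuts are nested.

Let $W\subsetneq W^+$ be consecutive cuts and put $L=W^+\setminus W$. Choose any source $v_1$, and write $U_j=W\cup\{v_1,\dots,v_j\}$. While $U_j$ is not a cut, choose a next node $v_{j+1}$ that fails to dominate some node of $U_j$. By comparability, the process stays in $W^+$ and stops exactly there. We call it an *enumeration* of $L$. It computes the layers in polynomial time.

The only maximal node of $U_1$ is $v_1$. Each new node is maximal, because it is not a parent of an earlier node. By transitivity, it fails to dominate at least one previously maximal node. Hence $U_2$, if it exists, has exactly two maximal nodes. There are two possibilities.

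- **Some $U_j$ has three maximal nodes.** These lie in $L$, because $v_1$ dominates $W$. So $L$ is wide.
- **No $U_j$ has three maximal nodes.** Then each node after $v_2$ dominates one of the two current maximal nodes and is incomparable with the other. The enumeration grows two chains
$$A:\ a_1\prec a_2\prec\cdots,\qquad B:\ b_1\prec b_2\prec\cdots,$$
with $a_1=v_1$ and $b_1=v_2$. For a singleton layer, $B=\emptyset$. The incomparability graph on $L$ is connected, so the partition into at most two chains is unique. ∎

**Notation for a narrow layer.** Put $\mathbf q=(q^W_h)_h$ and define $K$-vectors by

$$
F^i_h=q_h\prod_{l\le i}p_{a_lh},\qquad G^j_h=\prod_{l\le j}p_{b_lh}.
$$

Thus $\mathbf F^0=\mathbf q$ and $\mathbf G^0=\mathbf 1$. For $i,j\ge1$, the vector $\mathbf F^i$ depends only on $z_{\mathrm{fa}(a_i)}$, and $\mathbf G^j$ only on $z_{\mathrm{fa}(b_j)}$.

Let $S=\mathrm{fa}(a_1)\cap\mathrm{fa}(b_1)$, or $S=\mathrm{pa}(a_1)$ if $B=\emptyset$. Then $S$ lies in the family of every node of $L$, and $S\cap L\subseteq\{a_1\}$.

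- In a parallel layer, $a_1\notin S$ and $\mathrm{fa}(W)\subseteq S$. The enumeration may start at either source.
- In a serial layer, $a_1\in S$. It is the only source, and it is a parent of every other node of $L$.

### A.2 Nondegenerate models

Put $N=|V|2^{|V|}$. Call $z^0,z^1\in[0,1]^V$ *separated* if $|z_j^0-z_j^1|\ge1/2$ for all $j$. The separated pairs form a compact set, and every $z^0$ belongs to such a pair.

For a separated pair and $i\in\mathrm{fa}(C)$, list the one-variable functions

$$
z_i\longmapsto p_{vh}(z_v\mid z_{\mathrm{pa}(v)}). \tag{A.1}
$$

There is one entry for each $v\in C$ with $i\in\mathrm{fa}(v)$, each $h$, and each choice of $z_j\in\{z^0_j,z^1_j\}$ for $j\in\mathrm{fa}(v)\setminus\{i\}$.

Let $\Theta^\circ$ be the set of models for which, in every such list, the monomials of degree at most $N$ in the listed functions are linearly independent on $[0,1]$.

**Lemma A.1.** *$\Theta^\circ$ is open and dense.*

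*Proof.* The Gram determinant of the monomials is continuous in $(\theta,z^0,z^1)$. Compactness of the set of separated pairs gives openness.

Models with polynomial kernels are dense: approximate each kernel by a polynomial, then subtract the error in its integral. Let $\mathcal P_n$ be the affine space of normalized polynomial kernels of degree at most $n$ in each variable. It suffices to show that, for all large $n$, the degenerate elements are nowhere dense in $\mathcal P_n$. We use the standard facts that semialgebraic dimension is bounded by base dimension plus maximal fibre dimension, and does not increase under projection [3].

Fix $i$. Let $r$ be the length of the list, and let $n_0$ be the number of monomials of degree at most $N$ in $r$ variables. Fix $m=n_0+2|V|$ distinct values of $z_i$. The $m$-tuples of points of $\mathbb R^r$ on which some nonzero polynomial of degree at most $N$ vanishes form a semialgebraic set. Its dimension is at most $n_0-1+m(r-1)$, so its codimension exceeds $2|V|$.

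For $n\ge2m$ and each separated pair, evaluating the list at these $m$ values is a surjective affine map $\mathcal P_n\to\mathbb R^{rm}$. Indeed, each kernel is evaluated on a product grid, so tensor-product interpolation applies. Normalization is no obstacle: a univariate interpolant can be given any integral by adding a multiple of the squared polynomial whose roots are the nodes.

For each separated pair, the degenerate elements therefore lie in a semialgebraic set of codimension greater than $2|V|$. These sets form a semialgebraic family over a base of dimension $2|V|$. Their union has positive codimension and is nowhere dense. There are finitely many $i$, so the lemma follows. ∎

The following consequence is used repeatedly.

**Independence property.** Let $\theta\in\Theta^\circ$, $U\subseteq C$ and $i\in\mathrm{fa}(U)$. For every value of the other coordinates, the $K$ functions $z_i\mapsto\prod_{v\in U}p_{vh}$ are linearly independent, since they are positive multiples of distinct monomials in (A.1). By compactness, their Gram matrices have uniformly bounded inverses.

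### A.3 Sufficiency: proof of Proposition 3.7 and Theorem 3.4(a)

Fix $\theta\in\Theta^\circ$ and $\theta'\in\Theta_\Lambda$, and put $\varepsilon=\|p_{\theta'}-p_\theta\|$. Primes refer to $\theta'$. All $O(\cdot)$ bounds are uniform in $z$, with constants depending only on $\theta$ and $\Lambda$. We may assume that $\varepsilon$ is small, since effects are bounded on $\Theta_\Lambda$. Every model belongs to some $\Theta_\Lambda$, so the case $\varepsilon=0$ gives Theorem 3.4(a).

The operations in Section 2 are integrations and divisions by functions bounded away from zero. Hence

$$
p'_v=p_v+O(\varepsilon)\quad(v\notin C),\qquad Q'[U]=Q[U]+O(\varepsilon)\quad(U\text{ ancestral}). \tag{A.2}
$$

By (2.1), it suffices to prove the second estimate for $U=D\cap C$.

**Lemma A.2 (two blocks).** *Let $S,I,J$ be disjoint. Let $\mathbf f,\mathbf f'$ be continuous $K$-vectors of functions of $(z_S,z_I)$, and let $\mathbf g,\mathbf g'$ be continuous $K$-vectors of functions of $(z_S,z_J)$. Suppose that, for every $z_S$, the entries of $\mathbf f$ are linearly independent, as are those of $\mathbf g$. If $\mathbf f',\mathbf g'=O(1)$ and $\mathbf f'^\top\mathbf g'=\mathbf f^\top\mathbf g+O(\varepsilon)$, then*

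$$
\mathbf f'=M\mathbf f+O(\varepsilon),\qquad \mathbf g'=M^{-\top}\mathbf g+O(\varepsilon)
$$

*for a continuous matrix $M(z_S)$ with $M,M^{-1}=O(1)$.*

*Proof.* Inverting the Gram matrices gives continuous dual functions with $\int f_h^*f_l\,dz_I=\int g_h^*g_l\,dz_J=\delta_{hl}$. Set $M_{kh}=\int f'_kf^*_h\,dz_I$ and $E_{kh}=\int g'_kg^*_h\,dz_J$. Integrating the hypothesis against the dual functions gives

$$
M^\top\mathbf g'=\mathbf g+O(\varepsilon),\qquad E^\top\mathbf f'=\mathbf f+O(\varepsilon),\qquad M^\top E=\mathrm{Id}+O(\varepsilon).
$$

Both $M$ and $E$ are bounded. Hence $M^{-1}=E^\top+O(\varepsilon)$, and the claim follows. ∎

**Lemma A.3 (three families).** *If an ancestral set $U$ has at least three maximal nodes, then, after relabelling the states of $\theta'$, we have $q'^{\,U}_h=q^U_h+O(\varepsilon)$ for all $h$.*

*Proof.* **Step 1: a change of basis.** Let $s$ be a node of $U$ with no child in $U$. It is maximal. Put $P=\mathrm{pa}(s)$ and $I=\mathrm{fa}(U)\setminus\mathrm{fa}(s)$. The set $I$ is nonempty, because there are other maximal nodes.

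Apply Lemma A.2 to $Q[U]$, with blocks $P,I,\{s\}$, and with $f_h=q_h^{U\setminus\{s\}}$ and $g_h=p_{sh}$. Integrating the relation for $\mathbf g'$ over $z_s$, we obtain

$$
\mathbf f'=M(z_P)\mathbf f+O(\varepsilon),\qquad M^\top\mathbf 1=\mathbf 1+O(\varepsilon). \tag{A.3}
$$

It remains to show that $M$ is within $O(\varepsilon)$ of a constant permutation matrix.

Suppose we know that

$$
|M_{kh}M_{kl}|\le\eta\quad\text{for all }k,\ h\ne l,\text{ and }z_P, \tag{A.4}
$$

with $\eta$ small. Since $M^{-1}$ is bounded, each row has one entry bounded away from zero, and its other entries are $O(\eta)$. The column sums in (A.3) then place $M$ within $O(\eta+\varepsilon)$ of a permutation matrix. That permutation does not depend on $z_P$, because $M$ is continuous on a connected cube.

Call the families of the maximal nodes of $U$ the *maximal families*. We distinguish two cases.

**Step 2: each element of $I$ lies in only one maximal family.** Choose two maximal families other than $\mathrm{fa}(s)$, and choose $i\in I$ in the first and $j\in I$ in the second. No family of a node in $U$ contains both $i$ and $j$. With the remaining coordinates fixed, we can therefore write

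$$
f_h=\alpha_h(z_i)\beta_h(z_j),\qquad f'_k=\alpha'_k(z_i)\beta'_k(z_j).
$$

Both $(\alpha_h)$ and $(\beta_h)$ have bounded dual functions, by the independence property. Integrate row $k$ of the first relation in (A.3) against these duals. This shows that $\mathrm{diag}(M_{k1},\dots,M_{kK})$ is within $O(\varepsilon)$ of a bounded matrix of rank at most one. Its $2\times2$ minors give (A.4) with $\eta=O(\varepsilon)$, as required.

**Step 3: some $i\in I$ lies in two maximal families.** Put

$$
T=\{v\in U:i\in\mathrm{fa}(v)\},\qquad J=\mathrm{fa}(T)\setminus\{i\}.
$$

Then $s\notin T$. Moreover, no $\mathrm{fa}(v)$ with $v\in T$ contains $J$, since it would contain two distinct maximal families.

Fix a row $k$ and a separated pair $z^0,z^1$. For $\sigma\in\{0,1\}^J$, let $z^\sigma(t)$ have coordinate $t$ at $i$, coordinate $z_j^{\sigma_j}$ at $j\in J$, and the coordinates of $z^0$ elsewhere. Call $\sigma$ even or odd according to its number of ones. The ratio

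$$
\gamma=\prod_{\sigma\text{ even}}f'_k(z^\sigma(t))\Big/\prod_{\sigma\text{ odd}}f'_k(z^\sigma(t))
$$

does not depend on $t$. Indeed, kernels of nodes outside $T$ do not involve $t$, while each kernel of a node in $T$ omits a coordinate of $J$ and cancels. Also, $\gamma$ is bounded above and away from zero.

Treat the functions in (A.1) as indeterminates. Let $m_{\sigma h}$ be the monomial representing $\prod_{v\in T}p_{vh}$ at $z^\sigma(t)$. These monomials are squarefree and have degree $|T|$. Different values of $h$ use disjoint sets of indeterminates. For fixed $h$, different $\sigma$ give different monomials, because the families of $T$ cover $J$.

Since $i\notin P$, (A.3) says that $f'_k(z^\sigma(t))$ equals, up to $O(\varepsilon)$, the value of

$$
\ell_\sigma=\sum_h c_{\sigma h}m_{\sigma h}.
$$

Here $c_{\sigma h}$ does not depend on $t$. It is $M_{kh}(z^\sigma_P)$ times a positive factor bounded above and away from zero. The polynomial

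$$
\Phi=\prod_{\sigma\text{ even}}\ell_\sigma-\gamma\prod_{\sigma\text{ odd}}\ell_\sigma
$$

has degree at most $N$, and its value is $O(\varepsilon)$ for every $t$. By the definition of $\Theta^\circ$ and compactness, all its coefficients are $O(\varepsilon)$.

*We first obtain a qualitative bound.* Suppose that $\Phi=0$, that $\gamma\neq0$, and that no $\ell_\sigma$ is zero. We claim that $\ell_0$ has a single term. Otherwise, $\ell_0$ is irreducible: it is linear in any one of its indeterminates, with coprime leading and constant coefficients. By unique factorization it divides some $\ell_\sigma$ with $\sigma$ odd. The two have equal degree, so they are proportional. This is impossible, since they have no monomial in common.

The coefficients $(c_{\sigma h},\gamma)$ range over a fixed compact set on which $\gamma\ne0$ and no $\ell_\sigma$ is zero. The claim and compactness show that $c_{0h}c_{0l}\to0$ uniformly as $\varepsilon\to0$, for $h\ne l$. Since $k$ and $z^0$ were arbitrary, (A.4) holds with $\eta=o(1)$. After relabelling, $M=\mathrm{Id}+o(1)$ everywhere. In particular, every $c_{\sigma k}$ is bounded away from zero.

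*We now sharpen the bound.* For $l\ne k$, consider the monomial

$$
m_{0l}\prod_{\sigma\text{ even},\ \sigma\ne0}m_{\sigma k}.
$$

To produce it from either product in $\Phi$, exactly one factor must contribute its term of state $l$, and that factor must be $\ell_0$. Its coefficient in $\Phi$ is therefore $c_{0l}\prod_{\sigma\text{ even},\,\sigma\ne0}c_{\sigma k}$. Hence $M_{kl}=O(\varepsilon)$. The column sums give $M=\mathrm{Id}+O(\varepsilon)$. ∎

**Condition (i).** Enumerate a wide layer. Some $U_j$ has three maximal nodes, so Lemma A.3 applies to it.

Suppose its conclusion holds for $U=U_j$, and let $v=v_{j+1}$. Since $v$ fails to dominate some node of $U$, and $v\notin\mathrm{fa}(U)$, there is $i\in\mathrm{fa}(U)\setminus\mathrm{fa}(v)$. By (A.2),

$$
\sum_h q^U_h\,(p'_{vh}-p_{vh})=O(\varepsilon).
$$

The differences do not depend on $z_i$. The independence property gives $p'_{vh}=p_{vh}+O(\varepsilon)$, so the conclusion passes to $U_{j+1}$.

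It therefore holds at the cut that ends the layer. Successive integration and division recover $\pi$ and all kernels in this cut to within $O(\varepsilon)$. Under (i), the wide layer can be chosen so that this cut contains $D\cap C$. This gives the required estimate.

**Condition (ii).** Enumerate $L$ starting from a source in $D$. If $L$ is a singleton, then $D\cap C$ is ancestral and (A.2) applies. Otherwise,

$$
Q[D\cap C]=(\mathbf F^i)^\top\mathbf G^j\quad\text{for some }i\ge1,\ j\ge0. \tag{A.5}
$$

Apply Lemma A.2 to $Q[U_2]=(\mathbf F^1)^\top\mathbf G^1$, with $S$ as in A.1. The blocks $\mathrm{fa}(a_1)\setminus S$ and $\mathrm{fa}(b_1)\setminus S$ are nonempty because $a_1$ and $b_1$ are incomparable. We obtain $M(z_S)$ such that

$$
\mathbf F'^{\,i}=M\mathbf F^i+O(\varepsilon),\qquad \mathbf G'^{\,j}=M^{-\top}\mathbf G^j+O(\varepsilon) \tag{A.6}
$$

for $i=j=1$. Integrating the second relation over $z_{b_1}$ gives it for $j=0$.

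Now follow the enumeration. Suppose (A.6) holds for the current $(i,j)$ and the next node is $a_{i+1}$. It is incomparable with $b_j$, so there is $w\in\mathrm{fa}(b_j)\setminus\mathrm{fa}(a_{i+1})$. By (A.2),

$$
(M^{-1}\mathbf F'^{\,i+1}-\mathbf F^{i+1})^\top\mathbf G^j=O(\varepsilon).
$$

The first factor does not depend on $z_w$, because $S\subseteq\mathrm{fa}(a_{i+1})$. By the independence property it is $O(\varepsilon)$. Adding $b_{j+1}$ is symmetric.

Thus (A.6) holds for all $i\ge1$ and $j\ge0$ with a single matrix $M$. This matrix cancels in (A.5), which completes the proof. ∎

### A.4 Necessity: proof of Theorem 3.4(b)

If the criterion fails, then $L$ and all later layers are narrow. We use the notation of A.1.

**Step 1: changing basis in a narrow layer.** Let $\mathbf q'$ come from any choice of probabilities and kernels on $W$. Let $M(z_S)$ be continuous and close to the identity, with

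$$
M^\top\mathbf 1=\mathbf 1,\qquad \int M\mathbf F^1\,dz_{a_1}=\mathbf q'. \tag{A.7}
$$

Set $\mathbf F'^{\,0}=\mathbf q'$, $\mathbf F'^{\,i}=M\mathbf F^i$ for $i\ge1$, and $\mathbf G'^{\,j}=M^{-\top}\mathbf G^j$ for $j\ge0$. In particular, $\mathbf G'^{\,0}=\mathbf 1$. Define

$$
p'_{a_ih}=F'^{\,i}_h/F'^{\,i-1}_h,\qquad p'_{b_jh}=G'^{\,j}_h/G'^{\,j-1}_h. \tag{A.8}
$$

These functions are positive and continuous. Each depends only on the family of its node, since that family contains $S$. Each integrates to one, by (A.7) for $a_1$, and because $S\cap L\subseteq\{a_1\}$ for the other nodes. They are therefore valid kernels. They leave $Q[W\cup L]$ unchanged, because $M$ cancels in the scalar product.

**Step 2: a path of equivalent parameters on $W\cup L$.** Fix a nonempty open set $\mathcal O\subset\Theta$ and a model $\theta^0\in\mathcal O$ with polynomial kernels. Let $\psi$ be a Legendre polynomial on $[0,1]$ of degree greater than all their degrees, normalized by $\psi(1)=1$. Then $|\psi|\le1$ and $\int\psi=0$. Put $\kappa=\int\psi^2>0$.

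Keep the parameters on $W$ fixed, so that $\mathbf q'=\mathbf q$, and take

$$
M_t=\begin{cases}
\mathrm{Id}+t(\mathbf e_2-\mathbf e_1)(q_2\mathbf e_1-q_1\mathbf e_2)^\top,&L\text{ parallel},\\[2pt]
\mathrm{Id}+t\,\psi(z_{a_1})(\mathbf e_2-\mathbf e_1)\mathbf e_1^\top,&L\text{ serial}.
\end{cases}
$$

In the parallel case, (A.7) holds for every model, and we put $\Theta_\psi=\Theta$. In the serial case, it holds on the convex set

$$
\Theta_\psi=\Big\{\theta:\int\psi(z_{a_1})\,p_{a_11}\,dz_{a_1}\equiv0\Big\},
$$

which contains $\theta^0$. For $\theta\in\Theta_\psi$ and small $t$, Step 1 gives a model $\theta_t$ with the same $Q[W\cup L]$. For now, its other kernels are those of $\theta$.

**Step 3: the path changes the effect.** Set all treatments to $1$. For a node $y\in Y$, define

$$
R(\theta)=\frac{d}{dt}\Big|_{t=0}\mathbb E_{\theta_t}[\psi(Z_y)\mid\mathrm{do}(z_X=1)].
$$

This is an integral of a rational function of the parameters whose denominator is positive. It is therefore continuous on $\Theta_\psi$ and real analytic along each segment in $\Theta_\psi$.

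We construct a polynomial model $\theta^*\in\Theta_\psi$ with $R(\theta^*)\ne0$. Failure of (ii) gives one of five cases. In a parallel layer, we name the chains so that $d\in A$.

1. $L$ is parallel, $d=a_1\in D$, and there is $u\in W\setminus D$.
2. $L$ is parallel, and $u\prec d$ lie in $A$, with $u\notin D$ and $d\in D$.
3. $L$ is serial and $a_1\notin D$. Choose any $d\in D\cap L$.
4. $L$ is serial, $d=a_1\in D$, and there is $u\in W\setminus D$.
5. $L$ is serial, $a_1\in D$, and $u\prec d$ lie in one chain, with $u\notin D$ and $d\in D$.

A parent of a node in $D$ belongs to $D\cup X$. Hence $u\in X$ whenever it is defined, and $a_1\in X$ in case 3.

Choose a directed path in $D$ from $d$ to some $y\in Y$, possibly of length zero. In $\theta^*$, let $\pi_h=1/K$ and let every kernel be uniform, with these exceptions:

- For each edge $v\to w$ of the path, $w$ has kernel $1+\tfrac12\psi(z_v)\psi(z_w)$ in every state.
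- If $u$ is defined, $p_{u1}=1+\tfrac12\psi(z_u)$. At the intervention value this equals $\lambda=3/2$.
- In cases 1–3, $p_{d1}=1+\tfrac12\psi(z_d)$. In case 5, $p_{d1}=1+\tfrac12\psi(z_{a_1})\psi(z_d)$.

In the serial cases the kernel of $a_1$ is uniform, so $\theta^*\in\Theta_\psi$.

By (A.8), a kernel that is the same in all states does not change with $t$, except that of $a_1$ in a serial layer. The node $a_1$ equals $d$ or is a parent of $d$, so it does not occur after $d$ on the path. Consequently, $R(\theta^*)$ is a positive multiple of

$$
R_d=K\,\frac{d}{dt}\Big|_{t=0}\mathbb E_{\theta^*_t}[\psi(Z_d)\mid\mathrm{do}(z_X=1)].
$$

Write $\delta=p_{d1}-p_{d2}$ and $\psi_a=\psi(z_{a_1})$, and let a dot denote the derivative at $t=0$. States other than $1$ and $2$ are unchanged. Differentiating (A.8) gives:

| Case | $(\dot p_{d1},\ \dot p_{d2})$ | $R_d$ |
|---|---|---|
| 1 | $(-\delta,\ \lambda\delta)/K$ | $(\lambda-1)\kappa/(2K)$ |
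| 2 | $(-\delta/\lambda,\ \lambda\delta)/K$ | $(\lambda-1/\lambda)\kappa/(2K)$ |
| 3, $d\in A$ | $(0,\ \delta)$ | $\kappa/2$ |
| 3, $d\in B$ | $(\delta,\ 0)$ | $\kappa/2$ |
| 4 | $(-\psi_a,\ \lambda\psi_a)$ | $(\lambda-1)\kappa$ |
| 5, $d\in A$ | $(0,\ \lambda\psi_a\delta)$ | $(\lambda-1)\kappa^2/2$ |
| 5, $d\in B$ | $(\psi_a\delta/\lambda,\ 0)$ | $(1/\lambda-1)\kappa^2/2$ |

In case 5, the last column includes the contribution $-\kappa^2/2$ of $(\dot p_{a_11},\dot p_{a_12})=(-\psi_a,\psi_a)$. Every value of $R_d$ is nonzero.

By analyticity, the segment from $\theta^0$ to $\theta^*$ contains a polynomial model $\theta\in\mathcal O$ with $R(\theta)\ne0$. For small $t\neq0$, the models $\theta$ and $\theta_t$ have the same $Q[W\cup L]$ and different effects.

**Step 4: passing through the later layers.** We now modify kernels in the later layers, in order. None of these nodes lies in $D$, so by (2.1) neither effect changes.

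Use the notation of A.1 for the current layer. The two models give vectors $\mathbf q,\mathbf q'$ at the cut below it. By induction, $\mathbf r=\mathbf q'-\mathbf q$ satisfies $\mathbf 1^\top\mathbf r=0$ and $\|\mathbf r\|\to0$ as $t\to0$. We need $M$ satisfying (A.7). If $\mathbf r=0$, take the identity.

*Parallel layer.* Take $M=\mathrm{Id}+\mathbf r\,\mathbf e_1^\top/q_1$. It depends only on $z_{\mathrm{fa}(W)}$, has column sums one, and maps $\mathbf q$ to $\mathbf q'$. Thus (A.7) holds.

*Serial layer.* Choose orthonormal polynomials $\psi_1,\dots,\psi_K$ on $[0,1]$ that are orthogonal to all polynomials up to the degree of $p_{a_11}$. Let $\bar\psi$ be their average, and put $\tau=\|\mathbf r\|^{1/2}$. In the first model, replace $p_{a_11}$ by

$$
p_{a_11}+\frac1{\tau q_1}\sum_k r_k\,\psi_k(z_{a_1}).
$$

The change is $O(\tau)$, has integral zero, and involves only $z_{\mathrm{fa}(a_1)}$. It therefore gives a valid kernel for small $t$. Take

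$$
M=\mathrm{Id}+\tau\sum_k(\psi_k-\bar\psi)(z_{a_1})\,\mathbf e_k\mathbf e_1^\top.
$$

Its column sums are one. With the modified kernel, orthogonality gives

$$
\int(M\mathbf F^1)_k\,dz_{a_1}=q_k+r_k-\frac1K\sum_l r_l=q'_k.
$$

In both cases $M\to\mathrm{Id}$ as $t\to0$. Step 1 supplies kernels for the second model such that the two models have the same $Q$ at the next cut.

After the last layer, the models have the same $Q[C]$ and the same unconfounded kernels. Their observed densities are therefore equal. Both converge to $\theta$ as $t\to0$, so both lie in $\mathcal O$ for small $t$, while their effects differ. This proves the first assertion of (b).

Finally, suppose that $L$ and all later layers are parallel. Fix $\psi$ and $y$. Then $R$ is defined on all of $\Theta$, and $\{R\ne0\}$ is open by continuity and dense by the segment argument. Step 4 neither changes the first model nor requires it to be polynomial. Hence the effect is unidentified at every point of $\{R\ne0\}$. ∎

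### A.5 Proof of the corollaries

*Corollary 3.5.* If the last layer is wide, the argument for condition (i), with $\varepsilon=0$, recovers $\pi$ and all kernels up to relabelling.

If it is narrow, choose in any given open set a polynomial model with $p_{a_11}\ne p_{a_12}$, and apply Step 2 of A.4 to the last layer. The path $\theta_t$ preserves the observed density, and $\dot p_{a_11}\neq0$. It therefore contains infinitely many equivalent models in that open set, whereas there are only finitely many relabellings. ∎

*Corollary 3.6.* The families of the maximal nodes of $C$ cover $C$, and each has at most $\Delta+1$ elements. If $|C|\ge2\Delta+3$, there are at least three maximal nodes. All lie in the last layer, since a source of that layer dominates every earlier layer. The last layer is therefore wide, and Corollary 3.5 applies.

For sharpness, take two disjoint complete acyclic graphs with $\Delta+1$ nodes each, all confounded. They form a single parallel layer with two chains, so Corollary 3.5 gives non-identification of the model. The effect of $a_1$ on $a_2$ has $D=\{a_2\}$, which is not an initial segment. Theorem 3.4(b) gives non-identification of this effect. ∎
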